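\documentclass[11pt]{amsart}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsfonts}

\newtheorem*{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\def\w{{\omega}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\R{{\mathbb R}}
\def\1{{\mathbf 1}}
\def\dint{\,\textup{d}}

\begin{document}

\title[Monotonicity of mean facet numbers]{Monotonicity of mean facet numbers of Gaussian polytopes and of random polytopes in a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}
Let $X_1,X_2,\dots$ be independent random points in $\R^d$, $d\geq 2$, with common density $\phi$. Write $P_n=[X_1,\dots,X_n]$ for the convex hull of the first $n$ points and $f_{d-1}(P_n)$ for its number of facets. A new point may destroy more facets than it creates. Nevertheless $\E f_{d-1}(P_n)$ increases with $n$ if the points are Gaussian or uniform in a ball, as shown by Beermann \cite{Be} and Beermann and Reitzner \cite{BR}.

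This note derives their theorem, with strict inequality, from the inclusion $P_n\subset P_{n+1}$. In both models $\E f_{d-1}(P_n)$ is a constant multiple of the expected weighted surface area of $P_n$, and this surface area is monotone for every realization of the points. The proof is self-contained.

\section{Monotonicity of weighted surface areas with respect to set inclusion}
Let $D$ be either $\R^d$ or the open unit ball $B^d$, whose volume is denoted by $\kappa_d$. Fix a continuous weight $g\colon D\to(0,\infty)$. In analogy with Cauchy's surface area formula, put
$$
W(K)=\int\limits_{S^{d-1}}\ \int\limits_{K|\theta^\perp} g(z)\dint z\dint\theta
$$
for a compact convex set $K\subset D$, where $K|\theta^\perp$ is the orthogonal projection of $K$ onto $\theta^\perp$. We need three elementary properties of $W$.

First, if $P,Q\subset D$ are $d$-dimensional polytopes, then
\begin{equation}\label{eq:mon}
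P\subsetneq Q \quad\text{implies}\quad W(P)<W(Q).
\end{equation}
Only the strictness needs a comment. Take an interior point $x$ of $Q$ outside $P$. By separation, the line $x+\R\theta$ misses $P$ for a nonempty open set of directions $\theta$. For these, a neighbourhood of $x|\theta^\perp$ lies in $Q|\theta^\perp$ and is disjoint from $P|\theta^\perp$.

Second, the projections of the facets of $P$ cover almost every point of $P|\theta^\perp$ exactly twice, so
\begin{equation}\label{eq:sum}
2W(P)=\sum_{F\text{ facet of }P}W(F).
\end{equation}

Third, let $F\subset D$ be a polytope in the hyperplane $H(p,\w)=\{x\colon\langle x,\w\rangle=p\}$, where $\w\in S^{d-1}$. The projection from this hyperplane to $\theta^\perp$ has Jacobian $|\langle\theta,\w\rangle|$, so
\begin{equation}\label{eq:flat}
W(F)=\int\limits_F\int\limits_{S^{d-1}}|\langle\theta,\w\rangle|\,g(x|\theta^\perp)\dint\theta\dint x.
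\end{equation}
For $g=1$ the inner integral is $2\kappa_{d-1}$, and $W(P)$ is $\kappa_{d-1}$ times the usual surface area.

\section{Monotonicity of the number of facets with respect to $n$}
For uniform points in a convex body, monotonicity of the expected face numbers was proved in the plane by Devillers et al.\ \cite{DGGMR} and in $\R^3$ by Aiger \cite{Ai}. Pafis and Tziotziou \cite{PT} treat the number of vertices in all dimensions. The proof in \cite{Be,BR} writes $\E f_{d-1}(P_n)-\E f_{d-1}(P_{n-1})$ as an integral involving the inverse distribution function of a marginal of $\phi$. The integrand changes sign, and is controlled by a concavity property, checked in each model, and an identity for beta integrals. This method was carried over to beta-type distributions by Bonnet et al.\ \cite{Bo}, and to their faces of all dimensions by Kabluchko, Th\"ale and Zaporozhets \cite{KTZ}. We replace the whole of this analysis by an identity, in the spirit of Efron's relation \cite{Ef} between vertex numbers and volumes.

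\begin{theorem}
Let $d\geq2$, and assume that either
\begin{itemize}
\item[(a)] $\phi$ is the standard Gaussian density on $D=\R^d$, and $g=1$, or
\item[(b)] $\phi$ is the uniform density on $D=B^d$, and $g(z)=(1-\|z\|^2)^{-(d+1)/2}$.
\end{itemize}
Then $c=\E W(P_d)$ is positive and finite, and for all $n\geq d+1$
\begin{equation}\label{eq:id}
\E f_{d-1}(P_n)=\frac 2c\,\E W(P_n).
\end{equation}
Consequently $\E f_{d-1}(P_n)<\E f_{d-1}(P_{n+1})$ for all $n\geq d+1$.
\end{theorem}

For smaller $n$ there is nothing to prove, since $P_n$ is almost surely a simplex with $n$ vertices when $n\leq d+1$. In dimension one, $f_0(P_n)=2$ for all $n\geq2$.

In case (a), identity \eqref{eq:id} is due to Hug, Munsonius and Reitzner \cite{HMR}. Kabluchko and Th\"ale \cite[Section 4.3]{KT} record it next to the monotonicity of the surface area. Their own proof of monotonicity of all Gaussian face numbers also rests on set inclusion, applied to intrinsic volumes of regular simplices. So in case (a) we only join known facts.

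The step which appears to be new is the choice of $W$ in case (b), which makes the same argument work in the ball. Up to a constant, this $W$ is the hyperbolic surface area in the Klein model, written by means of the Crofton formula, see Santal\'o \cite{Sa}. This explains the weight, but no hyperbolic geometry will be used. Hyperbolic volumes of random polytopes in a ball were computed by Kabluchko and Schange \cite{KS}, and B\'ar\'any et al.\ \cite{BHRS} treat facet numbers and spherical surface areas in a halfsphere by a common formula. The fact, reproved below, that the rescaled simplex $P_d$ has the same distribution in every hyperplane goes back to Miles \cite{Mi} and Ruben and Miles \cite{RM}.

\section{Facet numbers as mean surface areas}
Let $H$ be the hyperplane spanned by $X_1,\dots,X_d$. The theorem follows from a statement which does not involve $n$:
\begin{equation}\label{eq:key}
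\E\big(W(P_d)\mid H\big)\ \text{ is a finite constant.}
\end{equation}
Indeed, this constant is then $c$, and $c>0$ by \eqref{eq:flat}. Almost surely every facet of $P_n$ is spanned by exactly $d$ of the points. The simplex $P_d$ is a facet if and only if $X_{d+1},\dots,X_n$ lie on one side of $H$, and this event depends on $X_1,\dots,X_d$ only through $H$. Hence \eqref{eq:sum} and \eqref{eq:key} give
\begin{align*}
2\,\E W(P_n)&=\binom nd\,\E\big(W(P_d)\,\1(P_d\text{ is a facet of }P_n)\big)\\
&=c\binom nd\,\P(P_d\text{ is a facet of }P_n)=c\,\E f_{d-1}(P_n).
\end{align*}
This is \eqref{eq:id}, and it shows that $\E W(P_n)$ is finite. Now $P_n\subset P_{n+1}$. The inclusion is strict with positive probability, because all $n+1$ points are equally likely to be vertices of $P_{n+1}$. By \eqref{eq:mon} we get $\E W(P_n)<\E W(P_{n+1})$, which is the asserted inequality.

To check \eqref{eq:key} we use that, given $H$, the points $X_1,\dots,X_d$ have a joint density on $H^d$ proportional to
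\begin{equation}\label{eq:cond}
\Delta_{d-1}(x_1,\dots,x_d)\prod_{i=1}^d\phi(x_i),
\end{equation}
where $\Delta_{d-1}$ is the $(d-1)$-volume of the convex hull. This is the Blaschke--Petkantschin formula for hyperplanes \cite[Theorem 7.2.7]{SW}. To see it directly, write $H$ as a graph over $\R^{d-1}$, so that $x_i=(t_i,\langle u,t_i\rangle+b)$. For fixed $t_1,\dots,t_d$, the last coordinates of the $x_i$ are linear in $(u,b)$, with Jacobian $(d-1)!\,\Delta_{d-1}(t_1,\dots,t_d)$. Lifting from $\R^{d-1}$ to $H$ multiplies all volumes by a factor depending only on $H$, and \eqref{eq:cond} follows.

In both cases below we condition on $H=H(p,\w)$ and identify $\w^\perp$ with $\R^{d-1}$ by a linear isometry.

\subsection{The Gaussian Case}
Write $X_i=p\w+Y_i$ with $Y_i\in\w^\perp$. By \eqref{eq:cond}, the density of $(Y_1,\dots,Y_d)$ is proportional to $\Delta_{d-1}(y_1,\dots,y_d)\prod_i e^{-\|y_i\|^2/2}$, whatever $H$ is. Thus the conditional mean of $W(P_d)=2\kappa_{d-1}\Delta_{d-1}(Y_1,\dots,Y_d)$ is finite and does not depend on $H$. This is \eqref{eq:key}. \qed

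\subsection{The Case of the Ball}
Put $r=\sqrt{1-p^2}$ and write $X_i=p\w+rY_i$ with $Y_i\in\w^\perp$. By \eqref{eq:cond}, the density of $(Y_1,\dots,Y_d)$ is proportional to $\Delta_{d-1}(y_1,\dots,y_d)$ on $(B^{d-1})^d$, whatever $H$ is. We show that $W(P_d)$ is again a function of the $Y_i$ alone.

Fix $x\in H\cap B^d$ and put $a=\sqrt{1-\|x\|^2}$. Let $A$ be the symmetric linear map which fixes $x$ and multiplies $x^\perp$ by $a$. Then $\det A=a^{d-1}$, and for $\theta\in S^{d-1}$
$$
\|A\theta\|^2=a^2+\langle x,\theta\rangle^2=1-\big\|x|\theta^\perp\big\|^2,
\qquad
\|A^{-1}\w\|^2=\frac{1-\langle x,\w\rangle^2}{a^2}=\frac{r^2}{a^2}.
$$
By polar coordinates and the substitution $v\mapsto A^{-1}v$, the inner integral in \eqref{eq:flat} is
$$
\int\limits_{S^{d-1}}\frac{|\langle\theta,\w\rangle|}{\|A\theta\|^{d+1}}\dint\theta
=(d+1)\int\limits_{\|Av\|\leq1}|\langle v,\w\rangle|\dint v
=2\kappa_{d-1}\frac{\|A^{-1}\w\|}{\det A}
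=2\kappa_{d-1}\frac r{a^d}.
$$
For $x=p\w+ry$ we have $a^2=r^2(1-\|y\|^2)$ and $\dint x=r^{d-1}\dint y$. The powers of $r$ cancel, and
\begin{equation}\label{eq:hyp}
W(P_d)=2\kappa_{d-1}\int\limits_{[Y_1,\dots,Y_d]}(1-\|y\|^2)^{-d/2}\dint y.
\end{equation}
So $\E(W(P_d)\mid H)$ does not depend on $H$, and equals
\begin{equation}\label{eq:fin}
\E W(P_d)=\int\limits_{S^{d-1}}\ \int\limits_{B^d\cap\theta^\perp}\P\big(z\in (P_d|\theta^\perp)\big)\,g(z)\dint z\dint\theta .
\end{equation}
It remains to see that this is finite. If $z\neq0$ lies in $P_d|\theta^\perp$, then one of $X_1,\dots,X_d$ lies in the cap $\{x\in B^d\colon\langle x,z\rangle\geq\|z\|^2\}$. This cap fits into a cylinder of radius $\sqrt{1-\|z\|^2}$ and height $1-\|z\|^2$, whose volume is $\kappa_{d-1}/g(z)$. Hence the integrand in \eqref{eq:fin} is at most $d\kappa_{d-1}/\kappa_d$. This proves \eqref{eq:key} and the theorem. \qed

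\begin{remark}
The same proof covers the beta-type and heavy-tailed densities of \cite{Bo}.

Let $\phi$ be proportional to $(1-\|x\|^2)^\beta$ on $B^d$, $\beta>-1$, and keep $g$ as in (b). The density of $(Y_1,\dots,Y_d)$ gains the factor $\prod_i(1-\|y_i\|^2)^\beta$, which does not involve $H$. The one-dimensional marginals of $\phi$ are proportional to $(1-t^2)^{\beta+(d-1)/2}$. So the cap bounds the integrand in \eqref{eq:fin} by a constant times $(1-\|z\|^2)^\beta$, which is integrable.

If $\phi$ is proportional to $(1+\|x\|^2)^{-\beta}$ on $\R^d$, $\beta>d/2$, take $g(z)=(1+\|z\|^2)^{-(d+1)/2}$, $r^2=1+p^2$ and $a^2=1+\|x\|^2$. The law of $(Y_1,\dots,Y_d)$ is again the same for all $H$. Now $\|A\theta\|^2=1+\|x|\theta^\perp\|^2$ and $\|A^{-1}\w\|=r/a$, so \eqref{eq:hyp} holds with $1+\|y\|^2$ in place of $1-\|y\|^2$. Here $W$ is bounded, because $g$ is integrable on $\theta^\perp$.
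\end{remark}

\begin{thebibliography}{99}

\bibitem{Ai} D. Aiger, Monotonicity of expected face numbers of random polytopes in $\R^3$. arXiv:2612.05819.

\bibitem{BHRS} I. B\'ar\'any, D. Hug, M. Reitzner and R. Schneider, Random points in halfspheres. \emph{Random Structures Algorithms} 50 (2017), 3--22.

\bibitem{Be} M. Beermann, \emph{Random Polytopes}. PhD thesis, University of Osnabr\"uck, 2015.

\bibitem{BR} M. Beermann and M. Reitzner, Monotonicity of functionals of random polytopes. arXiv:1706.08342.

\bibitem{Bo} G. Bonnet, J. Grote, D. Temesvari, C. Th\"ale, N. Turchi and F. Wespi, Monotonicity of facet numbers of random convex hulls. \emph{J. Math. Anal. Appl.} 455 (2017), 1351--1364.

\bibitem{DGGMR} O. Devillers, M. Glisse, X. Goaoc, G. Moroz and M. Reitzner, The monotonicity of $f$-vectors of random polytopes. \emph{Electron. Commun. Probab.} 18 (2013), no. 23, 1--8.

\bibitem{Ef} B. Efron, The convex hull of a random set of points. \emph{Biometrika} 52 (1965), 331--343.

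\bibitem{HMR} D. Hug, G. O. Munsonius and M. Reitzner, Asymptotic mean values of Gaussian polytopes. \emph{Beitr\"age Algebra Geom.} 45 (2004), 531--548.

\bibitem{KS} Z. Kabluchko and P. Schange, Expected hyperbolic volumes of random beta polytopes. arXiv:2604.27793.

\bibitem{KT} Z. Kabluchko and C. Th\"ale, Monotonicity of expected $f$-vectors for projections of regular polytopes. \emph{Proc. Amer. Math. Soc.} 146 (2018), 1295--1303.

\bibitem{KTZ} Z. Kabluchko, C. Th\"ale and D. Zaporozhets, Beta polytopes and Poisson polyhedra: $f$-vectors and angles. \emph{Adv. Math.} 374 (2020), 107333.

\bibitem{Mi} R. E. Miles, Isotropic random simplices. \emph{Adv. Appl. Probab.} 3 (1971), 353--382.

\bibitem{PT} M. Pafis and N. Tziotziou, Monotonicity of the expected number of vertices of random polytopes in arbitrary dimension. arXiv:2612.45548.

\bibitem{RM} H. Ruben and R. E. Miles, A canonical decomposition of the probability measure of sets of isotropic random points in $\R^n$. \emph{J. Multivariate Anal.} 10 (1980), 1--18.

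\bibitem{Sa} L. A. Santal\'o, \emph{Integral Geometry and Geometric Probability}. Addison-Wesley, Reading, 1976.

\bibitem{SW} R. Schneider and W. Weil, \emph{Stochastic and Integral Geometry}. Springer, Berlin, 2008.

\end{thebibliography}

\end{document}
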